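# Benign overfitting with one quantum state, and the grids on which it must fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating models that generalize at a good rate are usually redesigned for each size of training set. This is true of the single-layer quantum model of Peters and Schuld, whose input state also depends on the bandwidth of the target. We study what can be achieved when the model is chosen only once. We keep their setting of integer frequencies and minimum-norm interpolation of noisy labels on a one-dimensional grid with an odd number $n$ of points, and allow an infinite-dimensional Hilbert space.

For each Sobolev smoothness $s>1/2$, we construct a pure input state that attains the minimax rate $n^{-2s/(2s+1)}$ with at most $N^{1/(2s+1)+o(1)}$ exceptional sample sizes below $N$. We prove that this exponent is optimal: every fixed Fourier features model, quantum or classical, has at least $cN^{1/(2s+1)}$ exceptions for infinitely many $N$. For band-limited targets no exceptions are needed. Given any $\omega(n)\to\infty$, one state has error $O(\omega(n)/n)$ for all such targets, and no fixed model reaches $O(1/n)$.

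## 1 Introduction

A model can fit noisy training data exactly and still predict well, a phenomenon known as benign overfitting [2, 3]. In low dimension the usual mechanism is a smooth trend combined with narrow spikes at the training points. Such estimators can attain optimal or nearly optimal rates when a bandwidth or spike width is adjusted to the number of samples [4, 5].

The known results are much weaker for a kernel that is held fixed. Beaglehole, Belkin and Pandit proved that translation-invariant kernels are inconsistent on uniform grids, under assumptions on the tail of their spectrum [6]. Related negative results hold for random inputs [7]. The familiar fixed spectra that are benign decay like $1/(k\log^a k)$ and give only logarithmic rates [2, 8, 9].

Quantum models can be studied in the same language, since their outputs are Fourier series [10]. Peters and Schuld [1] identified the feature weights induced by the input state of a single-layer model. For band-limited targets on a grid they obtained error $O(1/n+n/d)$ in dimension $d$. Their state depends on the bandwidth and has to change as $n$ grows, and they ask whether the dependence on the bandwidth can be removed. The local-global quantum kernels of Ref. [11] are also tuned to $n$.

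In this paper we allow no tuning to $n$ at all. For band-limited targets this costs almost nothing in the rate, and the state need not depend on the bandwidth either. For Sobolev targets there is an arithmetic obstruction: the frequencies that absorb noise on one grid become aliases of the signal on much finer grids. We measure this obstruction up to a subpolynomial factor. For smoothness $s>1/2$ and $0<\alpha\le 2s/(2s+1)$, the number of odd sample sizes below $N$ at which a fixed model misses the rate $n^{-\alpha}$ has smallest possible growth exponent
$$\frac{\alpha}{2s}.$$
The lower bound needs no monotonicity or decay assumption on the feature weights beyond summability. The matching upper bound is attained by a pure state.

We first describe fixed Fourier features models and state the lower bound (Sec. 2). We then construct input states for band-limited and for Sobolev targets (Sec. 3). The appendices contain all proofs. The only outside results they use are the prime number theorem and the divisor bound.

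## 2 Fixed models in the Fourier framework

### 2.1 Setting up the problem

As in Ref. [1], the sample size $n$ is always odd. We observe $y_j=g(j/n)+\xi_j$ for $j=0,\dots,n-1$, where the noise variables are independent with mean zero and variance $\sigma^2>0$. The target $g(x)=\sum_k\hat g_ke^{i2\pi kx}$ is real. It is *band-limited* if only finitely many $\hat g_k$ are nonzero. For $s>1/2$ we also consider the Sobolev ball
$$W_s=\Big\{g:\ \sum_k(1+|k|)^{2s}|\hat g_k|^2\le1\Big\}.$$
With Gaussian noise, the best worst-case error on $W_s$ among all estimators has order $n^{-2s/(2s+1)}$ [12].

For a nonnegative summable sequence $\mu$ on $\mathbb Z$, we write $\mu[r]=\sum_{\ell\equiv r\ (\mathrm{mod}\ n)}\mu_\ell$ for the weight of a residue class. The *aliases* of $k$ are the other members of its class.

A *fixed model* is a sequence of feature weights $\nu_\ell=\nu_{-\ell}\ge0$, with $\sum_{\ell\in\mathbb Z}\nu_\ell=1$, that does not depend on $n$. We require $\nu[r]>0$ for every odd $n$ and every $r$, so that arbitrary labels can be interpolated. This forces the support to be infinite.

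The trained model $f^{opt}$ is the interpolant that minimizes $\sum_\ell|\hat f_\ell|^2/\nu_\ell$. It divides each discrete Fourier coefficient of the data among the corresponding class, giving the frequency $\ell$ the share
$$\pi_n(\ell)=\frac{\nu_\ell}{\nu[\ell]}.$$
Put $g^{(n)}_\ell=\sum_{k\equiv\ell}\hat g_k$. The generalization error $L_n(g)=\mathbb E\int_0^1(f^{opt}-g)^2\,dx$ is then
$$L_n(g)=\underbrace{\frac{\sigma^2}{n}\sum_\ell\pi_n(\ell)^2}_{\mathrm{VAR}}+\underbrace{\sum_\ell\big|\pi_n(\ell)g^{(n)}_\ell-\hat g_\ell\big|^2}_{\mathrm{BIAS}^2}.\tag{1}$$
Versions of this formula appear in Refs. [1, 6], and we rederive it in Appendix A. We write $L_n(W_s)=\sup_{g\in W_s}L_n(g)$.

### 2.2 Two cases that show what an alias does

**Case 1: Absorbing noise on many grids.** Place equal weights on $k,k+\eta,\dots,k+(K-1)\eta$. Whenever $n$ divides $\eta$, these frequencies lie in one class. If they dominate that class, its contribution to VAR is reduced by a factor of about $K$. Taking $\eta=N!$ achieves this for all $n\le N$ at once.

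**Case 2: Losing signal on a later grid.** Suppose that a large frequency $D$ has at least the weight of a small frequency $k$. On the grid with $n=D-k$ points the two are aliases, so $\pi_n(k)\le1/2$. The model loses at least half of the signal at $k$, however large this $n$ is.

### 2.3 A trade-off across sample sizes

Case 1 reduces the variance by giving weight to enormous frequencies, and Case 2 shows that these later create bias. Our lower bound says that no other way of reducing the variance avoids this.

**Theorem 1.** *Let $s>1/2$, $0<\alpha\le2s/(2s+1)$ and $A>0$. There is $c=c(s,A)>0$ such that, for every fixed model, the set*
$$E=\{n\text{ odd}:\ L_n(W_s)>An^{-\alpha}\}$$
*satisfies $|E\cap[1,N]|\ge cN^{\alpha/(2s)}$ for infinitely many $N$.*

To see why, consider the $J$ frequencies of largest weight, and let $D_J$ be the largest of their absolute values. For infinitely many $J$, the remaining frequencies are too light to absorb much noise. The heaviest $J$ must then collide with each other modulo many primes. Their differences therefore have many prime factors, which makes $D_J$ exponentially large in a power of $J$. Case 2 now applies to almost all odd sample sizes in a long interval just below $D_J$.

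The count of prime factors is the argument of Gallagher's larger sieve [13]. Averaging over prime grid sizes is also a known way to control aliasing in numerical integration [14].

The same reasoning gives further restrictions.

**Proposition 2.** *Consider any fixed model, and let $\alpha,\kappa>0$.*

*(a) Suppose that $\mathrm{VAR}=O(n^{-\alpha})$ for odd $n$ outside a set with $o(N/\log N)$ elements below $N$. Then $\log(2D_J+1)\ge J^{\alpha/2}$ for infinitely many $J$.*

*(b) For the single target $g(x)=x(1-x)$, we have $L_n(g)>\exp(-(\log n)^\kappa)$ for infinitely many odd $n$.*

*(c) Suppose that $L_n(g)=O(n^{-\alpha})$ over all odd $n$ for $g(x)=1+2\cos2\pi x$. Then, for this target, $\mathbb E\sum_\ell|\hat f^{opt}_\ell|^2/\nu_\ell\ge\exp(n^{\alpha/3})$ for infinitely many odd $n$.*

Part (a) shows that weights which decrease with $|\ell|$ cannot match Theorem 1. Part (b) rules out a polynomial rate on all grids even for a model designed for one known target.

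## 3 Benign overfitting with a single input state

We use the Binary encoding of Ref. [1] without a cutoff on the dimension:
$$H=\operatorname{diag}(0,1,2,\dots),\qquad f(x)=\langle\Gamma|e^{-i2\pi Hx}Me^{i2\pi Hx}|\Gamma\rangle,\qquad|\Gamma\rangle=\sum_{j\ge0}\sqrt{p_j}\,|j\rangle.$$
Training selects the interpolating observable $M^{opt}$ of least Frobenius norm. As Peters and Schuld showed in finite dimension, the result is the model of Sec. 2.1 with
$$\nu=p\star p,\qquad\text{where}\quad(\mu\star\mu')_\ell=\sum_x\mu_{x+\ell}\,\mu'_x.\tag{2}$$
The quantity in Proposition 2(c) is then $\mathbb E\|M^{opt}\|_F^2$.

By Eq. (2), the feature weights cannot be chosen separately. Each occupied level creates a frequency with every other occupied level, and all of these have to be controlled. The shares $\pi_n$ do not change when $p$ is rescaled, so we specify states without normalizing them.

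### 3.1 A simple state for band-limited targets

A band-limited target has finitely many frequencies, and the weight of their aliases tends to zero as $n$ grows. Case 2 is then harmless, and we can apply Case 1 to every level.

**Theorem 3.** *For every function $\omega(n)\to\infty$ there is a state $|\Gamma\rangle$, depending only on $\omega$, such that every band-limited target $g$ satisfies*
$$L_n(g)\le\sigma^2\,\frac{\omega(n)}{n}+\frac{C_g}{n^2}$$
*for all sufficiently large odd $n$. The constant $C_g$ depends only on $g$ and $\omega$. Conversely, $nL_n(g)\to\infty$ for every fixed model and every target.*

The proof is in Appendix C. The theorem removes the dependence on the bandwidth discussed at the end of Ref. [1], together with the dependence on $n$.

### 3.2 Frequency combs give the minimax rate

For Sobolev targets, the model must learn about $n^{\alpha/(2s)}$ frequencies from $n$ samples while suppressing the noise in the remaining classes. The next theorem shows that this can be done with essentially no more exceptions than Theorem 1 requires.

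**Theorem 4.** *Let $s>1/2$ and $0<\alpha\le2s/(2s+1)$. There are a state $|\Gamma\rangle$ and a set $E$ of odd integers, both depending only on $\alpha/(2s)$, such that*
$$|E\cap[1,N]|\le N^{\alpha/(2s)+o(1)}$$
*and*
$$L_n(W_s)\le C(1+\sigma^2)\,n^{-\alpha}\qquad\text{for all odd }n\notin E.$$
*The constant $C$ depends only on $s$ and $\alpha$.*

The state is built in stages of rapidly decreasing weight. Each stage has a low-frequency part that decays as a power law, and a high-frequency *comb* of evenly spaced blocks of levels, which we call teeth.

For small $n$, the teeth cover the residue classes almost uniformly. The comb then acts as a ridge penalty for the low-frequency part. As $n$ grows, gaps open between the teeth, and the next stage takes over in those gaps.

The difficulty is this transition. We repeat each tooth many times with a highly divisible period, so that it continues to absorb noise as in Case 1. We also place the teeth so that, modulo $n$, they start at odd multiples of $n/(2Q)$, where $Q$ is a power of two. One gap therefore opens around zero, where the signal lies. Exceptions arise only after $n$ has stopped dividing the period, and a suitable choice of period makes them rare. Appendix D gives the details.

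## 4 Conclusion

On odd one-dimensional grids, a single pure state can interpolate noisy data at the Sobolev minimax rate for almost every sample size. No fixed model with integer frequencies can do so for every sample size, and Theorems 1 and 4 identify the optimal exponent for the number of exceptions.

The states are not practical. Proposition 2 shows that very large frequencies are unavoidable for such rates, as are very large observables when no exceptions are allowed. By comparison, the model of Ref. [1] reaches its best rate with $O(\log n)$ qubits. Adjusting the model to the sample size thus saves a great deal of resources, even where it barely improves the rate.

Some questions remain open. We have not removed the factor $N^{o(1)}$ in Theorem 4, and its proof uses that $n$ is odd. We also do not know the best Sobolev rate that holds without exceptions. A power of $1/\log n$ is attainable (Appendix C), while Proposition 2(b) excludes $\exp(-(\log n)^\kappa)$ already for the target $x(1-x)$. Finally, both constructions depend on exact aliasing, and we make no claim about random inputs.

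## Appendix A. Error of a fixed model

### A.1 The minimum-norm solution

By orthogonal projection, the minimum-norm interpolant has the form
$$f(x)=\sum_jc_j\,\mathcal K(x-j/n),\qquad\mathcal K(x)=\sum_\ell\nu_\ell e^{i2\pi\ell x}.$$
The same holds for the quantum model. The optimal observable is a real combination $\sum_jc_j\rho(j/n)$ of the encoded states, and $\operatorname{Tr}[\rho(x)\rho(x')]=\mathcal K(x-x')$ with $\nu=p\star p$.

Hence $\hat f_\ell$ equals $\nu_\ell$ times a number that depends only on the class of $\ell$. Interpolation requires
$$\sum_{\ell\equiv r}\hat f_\ell=\hat y_r:=\frac1n\sum_jy_je^{-i2\pi rj/n},$$
so $\hat f_\ell=\pi_n(\ell)\hat y_\ell$. Since $\hat y_\ell$ has mean $g_\ell^{(n)}$ and variance $\sigma^2/n$, Parseval's identity gives Eq. (1). The squared norm of the solution is
$$\sum_{j,j'}c_jc_{j'}\,\mathcal K\Big(\frac{j-j'}{n}\Big)=\sum_\ell\frac{|\hat f_\ell|^2}{\nu_\ell}=\sum_{r\bmod n}\frac{|\hat y_r|^2}{\nu[r]}.\tag{3}$$
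In the quantum case this equals $\|M^{opt}\|_F^2$.

### A.2 Bounding the variance

For a nonnegative summable sequence $\mu$, define
$$F_n(\mu)=\sum_{r\bmod n:\ \mu[r]>0}\frac{\sum_{\ell\equiv r}\mu_\ell^2}{\mu[r]^2},$$
so that $\mathrm{VAR}=\sigma^2F_n(\nu)/n$.

Call $\mu$ *$K$-spread* (modulo $n$) if $\mu_\ell\le\mu[\ell]/K$ for all $\ell$. Every sequence is $1$-spread. The property is preserved by shifts, reflections and nonnegative combinations. In particular, $\mu\star\mu'$ is $K$-spread if either factor is.

**Lemma 5.** *The following hold for nonnegative summable sequences.*

*(i) $F_n(\sum_i\mu^{(i)})\le\sum_iF_n(\mu^{(i)})$ for finite or countable sums.*

*(ii) If $\mu$ is $K$-spread and its support meets at most $R$ classes, then $F_n(\mu)\le R/K$.*

*(iii) If $\mu$ is $K$-spread and $\mu[r]>0$ for all $r$, then*
$$F_n(\mu+\mu')\le\frac nK+\sum_{r\bmod n}\min\Big\{1,\frac{\mu'[r]}{\mu[r]}\Big\}.$$

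*Proof.* The contribution of one class to $F_n$ is the squared ratio of the $\ell_2$ norm to the $\ell_1$ norm on that class. By the triangle inequality, this ratio for a sum of nonnegative sequences is at most the supremum of the ratios of its terms. This proves (i).

The contribution is also at most the largest share of a single frequency in the class. That share is at most $1/K$ in (ii), and at most $1/K+\mu'[r]/(\mu[r]+\mu'[r])$ in (iii). ∎

### A.3 Bounding the bias

**Lemma 6.** *Let $1\le m<n/2$. If $\hat g_k=0$ for $|k|>m$, then*
$$\mathrm{BIAS}^2\le2\sum_k|\hat g_k|^2(1-\pi_n(k))^2.$$
*If $g\in W_s$ with $s>1/2$, then*
$$\mathrm{BIAS}^2\le4\max_{|k|\le m}\frac{(1-\pi_n(k))^2}{(1+|k|)^{2s}}+C_sm^{-2s}.$$

*Proof.* In the first case the frequencies of $g$ lie in distinct classes. The class of $k$ contributes $|\hat g_k|^2$ times
$$(1-\pi_n(k))^2+\sum_{\ell\equiv k,\ \ell\ne k}\pi_n(\ell)^2\le2(1-\pi_n(k))^2.$$

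For $g\in W_s$, apply this bound to the part with $|k|\le m$, and let $h$ be the remainder. Then $\|h\|_2^2\le m^{-2s}$. By Cauchy–Schwarz, the noiseless interpolant of $h$ has squared $L^2$ norm at most
$$\sum_{r\bmod n}|h_r^{(n)}|^2\le\max_r\sum_{k\equiv r,\ |k|>m}|k|^{-2s}\le2\sum_{j\ge0}(m+jn)^{-2s}\le2\zeta(2s)\,m^{-2s}.$$
The interpolant is linear in the target, so the triangle inequality completes the proof. ∎

## Appendix B. Lower bounds for fixed models

### B.1 Heavy frequencies modulo primes

List the support of $\nu$ as $\ell_1,\ell_2,\dots$, with weights $w_1\ge w_2\ge\dots>0$. Put
$$D_J=\max_{i\le J}|\ell_i|,\qquad h_J=\log(2D_J+1),\qquad\tau_J=\sum_{i>J}w_i.$$
The $\ell_i$ are distinct, so $h_J\ge\log J$. By symmetry, $\nu_{D_J}\ge w_J$. Call $J$ *good* if $\tau_J\le Jw_J\log^2J$.

**Lemma 7.** *There are infinitely many good $J$. Let $E$ be a set of integers with $|E\cap[1,N]|=o(N/\log N)$. For every sufficiently large good $J$, there is an odd prime $n>J$ outside $E$ with*
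$$\frac{F_n(\nu)}{n}\ge\frac{1}{800\,h_J\log^4J}.$$

*Proof.* If only finitely many $J$ were good, then for all large $J$ we would have
$$\frac{\tau_{J-1}}{\tau_J}=1+\frac{w_J}{\tau_J}<1+\frac1{J\log^2J}.$$
The product of these ratios would converge, contradicting $\tau_J\to0$. This is the classical Abel–Dini argument.

Now take a large good $J$ and set $X=8Jh_J$. Let $\mathcal P$ be the set of primes in $(X,2X]$ that lie outside $E$. The prime number theorem [15] states that the logarithms of the primes up to $X$ sum to $(1+o(1))X$. With the assumption on $E$, it gives $\sum_{n\in\mathcal P}\log n\ge X/2$.

Let $c(n)$ count the pairs $i<i'\le J$ for which $n$ divides $\ell_i-\ell_{i'}$. Each such difference is nonzero and has absolute value at most $2D_J$. Therefore
$$\sum_{n\in\mathcal P}c(n)\log n\le\binom J2h_J,$$
and some $n\in\mathcal P$ has $c(n)\le J^2h_J/X=J/8$.

For this $n$, at least $3J/4$ of the frequencies $\ell_1,\dots,\ell_J$ share their class with none of the others. At most $J/4$ of these classes receive weight greater than $4\tau_J/J$ from the frequencies $\ell_i$ with $i>J$. Hence at least $J/2$ indices $i\le J$ satisfy
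$$\pi_n(\ell_i)\ge\frac{w_i}{w_i+4w_J\log^2J}\ge\frac1{5\log^2J}.$$
Thus $F_n(\nu)\ge J/(50\log^4J)$. Dividing by $n\le16Jh_J$ gives the claim. ∎

### B.2 Proof of Proposition 2

**(a)** Apply Lemma 7 to the exceptional set. For all large good $J$,
$$\frac{\sigma^2}{800\,h_J\log^4J}=O(J^{-\alpha}).$$
It follows that
$$h_J\ge J^{\alpha/2}\qquad\text{for all sufficiently large good }J.\tag{4}$$

**(b)** This target has $|\hat g_k|=1/(2\pi^2k^2)$ for $k\ne0$. Suppose that $L_n(g)\le\exp(-(\log n)^\kappa)$ for all large odd $n$. Lemma 7 with $E=\emptyset$ shows that, along good $J$, the quantity $h_J$ grows faster than every power of $\log J$.

Take a large good $J$ and write $D=D_J$. There are $J+1$ integers in $[1,2J+2]$ with parity opposite to that of $D$. Choose one of them, $k$, outside $\{\ell_1,\dots,\ell_J\}$. Then $n=D-k$ is odd, $D\ge2k$, and $\log n\ge h_J/2$.

The frequencies $k$ and $D$ lie in one class, and $\pi_n(k)\le\pi_n(D)$. Write $e_\ell=|\pi_n(\ell)g^{(n)}_\ell-\hat g_\ell|$. Then
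$$|\hat g_k|\le e_k+\pi_n(D)\,|g_D^{(n)}|\le e_k+e_D+|\hat g_D|.$$
Since $|\hat g_D|\le|\hat g_k|/4$, we obtain $L_n(g)\ge e_k^2+e_D^2\ge c'J^{-4}$ for an absolute constant $c'>0$. This contradicts $L_n(g)\le\exp(-(h_J/2)^\kappa)$ for large $J$.

**(c)** Equation (4) applies. Take a large good $J$, write $D=D_J$, and choose $k\in\{0,1\}$ so that $n=D-k$ is odd. Since $\hat g_k=1$ and $\nu$ has total weight one,
$$w_J\le\nu_D\le\pi_n(D)\le1-\pi_n(k)\le L_n(g)^{1/2}=O(e^{-\alpha h_J/2}).$$
Now consider the grid with $n'=2J+1$ points. Some class contains none of $\ell_1,\dots,\ell_J$, so its weight is at most $\tau_J\le Jw_J\log^2J$. By Eq. (3), the expected squared norm on this grid is at least
$$\frac{\sigma^2}{n'\tau_J}\ge\exp\Big(\frac\alpha2J^{\alpha/2}-O(\log J)\Big)\ge\exp\big((n')^{\alpha/3}\big)$$
for large $J$. ∎

### B.3 Proof of Theorem 1

Put $\beta=\alpha/(2s)$, so that $\beta<1/2$. If $|E\cap[1,N]|$ is not $o(N/\log N)$, the claim is immediate. Otherwise Eq. (4) holds. Take a large good $J$ and write $D=D_J$. Then $J\le(\log(2D+1))^{2/\alpha}$.

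Consider the integers $k\ge1$ outside $\{\ell_1,\dots,\ell_J\}$ for which $n=D-k$ is odd and
$$1+k<(4A)^{-1/(2s)}(D/2)^\beta.$$
For large $D$, each of them satisfies $k<n/2$ and $n>D/2$. Moreover $\nu_k\le w_J\le\nu_D$, so $\pi_n(\pm k)\le1/2$.

The target $g(x)=\sqrt2\,(1+k)^{-s}\cos2\pi kx$ belongs to $W_s$. The terms $\ell=\pm k$ of Eq. (1) give
$$L_n(g)\ge\tfrac14(1+k)^{-2s}>A(D/2)^{-\alpha}>An^{-\alpha}.$$
All of these sample sizes therefore belong to $E$, and
$$|E\cap[1,D]|\ge\tfrac12(4A)^{-1/(2s)}(D/2)^\beta-J-2.$$
Since $J=o(D^\beta)$, the theorem follows with $c=\frac14(4A)^{-1/(2s)}$. ∎

## Appendix C. The state for band-limited targets

We prove Theorem 3. Choose positive integers $N_1<N_2<\dots$ such that $\omega(n)\ge(j^4+2)^2$ whenever $n>N_j$. Let $U_j$ be the uniform distribution on
$$\{j+u\,N_j!:\ 0\le u<j^3\},$$
and let $d_j$ be the largest element of this set. The $d_j$ are strictly increasing. Define
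$$p=\delta_0+\sum_{j\ge1}d_j^{-2}U_j.$$
Then $\|p\|_1<3$, and $\nu_k\ge p_{|k|}>0$ for every $k$.

**Variance.** Given $n>N_1$, let $J$ be the largest index with $N_J<n$. For $j>J$ we have $n\mid N_j!$, so $U_j$ lies in one class and is $j^3$-spread. Let $p^{(j)}$ be the sum defining $p$, stopped at index $j$. Then
$$\nu=p^{(J)}\star p^{(J)}+\sum_{j>J}d_j^{-2}\big(U_j\star p^{(j)}+p^{(j-1)}\star U_j\big).$$
The support of $p^{(J)}$ has at most $R=J^4+1$ points. The $j$-th term of the sum is $j^3$-spread and meets at most $2(R+j)$ classes. By Lemma 5,
$$F_n(\nu)\le R^2+2\sum_{j\ge2}\frac{R+j}{j^3}\le(R+1)^2\le\omega(n).$$

**Bias.** If $|k|<n/2$, every alias of $k$ has absolute value greater than $n/2$. Such a difference of levels involves a level above $n/2$. The total weight of the aliases is therefore at most
$$2\|p\|_1\sum_{x>n/2}p_x\le6\sum_{d>n/2}d^{-2}\le\frac{12}n.$$
Hence
$$1-\pi_n(k)\le\frac{12}{n\nu_k},\tag{5}$$
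and Lemma 6 gives $\mathrm{BIAS}^2\le C_g/n^2$.

**Converse.** In any fixed model, summability implies that $\pi_n(\ell)\to1$ for each $\ell$ in the support. The support is infinite, so $F_n(\nu)\to\infty$. ∎

*Remark.* Take $N_j=j^{16}$ and $\omega(n)=9\sqrt n$. For large $m$ and $|k|\le m$, we have $\nu_k\ge m^{-3}d_m^{-2}\ge e^{-m^{17}}$. Equation (5) and Lemma 6 with $m=\lfloor(\frac12\log n)^{1/17}\rfloor$ then give $L_n(W_s)=O((\log n)^{-2s/17})$ over all odd $n$, for every $s>1/2$.

## Appendix D. The state for Sobolev targets

We prove Theorem 4. Put $\beta=\alpha/(2s)$ and $b=1/\beta$, so that $b\ge2s+1>2$. In Secs. D.1–D.4, constants denoted by $C$ depend only on $\beta$.

### D.1 Construction

Start with $d_0=1$. For $t=1,2,\dots$, make the following definitions in order.

1. Let $m_t=2d_{t-1}$, and let $Q_t$ be the power of two with $m_t^{b-1}\le Q_t<2m_t^{b-1}$.
2. Let $n_t=m_tQ_t$, $K_t=n_t^2$ and $N_t=2^{n_t}$.
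3. Let $\Lambda_t$ be the product of the odd integers in $[1,N_t]$. The period is $\eta_t=u_t\Lambda_t$, where the odd integer $u_t\in[1,2\Lambda_t)$ is chosen in Sec. D.4.
4. The comb $B_t$ is the distribution of
$$\Big\lfloor\frac{(2v+1)\eta_t}{2Q_t}\Big\rfloor+i,$$
where $v\in\{0,\dots,K_tQ_t-1\}$ and $i\in\{0,\dots,m_t-1\}$ are independent and uniform.
5. Let $d_t$ be the largest point in the support of $B_t$, and let $\varepsilon_t=d_t^{-2b}$.

The low-frequency part of stage $t$ is $G_t=\sum_{0\le k<m_t}(1+k)^{-b}\delta_k$. The state is given by
$$p=\delta_0+\sum_{t\ge1}\varepsilon_t(G_t+B_t).$$
Every $p_x$ with $x\ge0$ is positive, so after normalization $\nu=p\star p$ is a fixed model.

Since $d_t\ge m_t=2d_{t-1}$, we have $d_t\ge2^t$ and $\sum_{t'\ge t}\varepsilon_{t'}\le2\varepsilon_t$. The $n_t$ are strictly increasing, with $m_t^b\le n_t<2m_t^b$. Stage $t$ is supported in $[0,d_t]$ and has weight at most $3\varepsilon_t$. Consequently,
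$$\|p\|_1\le2,\qquad\sum_{x>n/2}p_x\le\frac Cn,\qquad\sum_xp_x^\beta\le1+\sum_t3d_t\varepsilon_t^\beta\le4.\tag{6}$$

**Lemma 8.** *Let $n\le N_t$ be odd. Then $B_t$ is $K_t$-spread, meets at most $n_t$ classes, and satisfies $B_t[r]\le1/n+1/n_t$ for every $r$. If $n\le n_t$, then also $B_t[r]\ge1/(2n)$ for every $r$.*

*Proof.* Increasing $v$ by $Q_t$ shifts a tooth by $\eta_t$. Thus $B_t$ is a mixture of shifts of the uniform distribution on $\{0,\eta_t,\dots,(K_t-1)\eta_t\}$. Since $n\mid\eta_t$, it is $K_t$-spread and meets at most $Q_tm_t=n_t$ classes.

The integer $\eta_t/n$ is odd, so multiplication by it permutes the odd residues modulo $2Q_t$. Modulo $n$, the comb is therefore distributed as $\lfloor(2v+1)n/(2Q_t)\rfloor+i$, with $v$ uniform modulo $Q_t$. It follows that
$$n_tB_t[r]=\#\Big\{v\in\mathbb Z:\ \frac{(2v+1)n}{2Q_t}\in[r-m_t+1,\ r+1)\Big\}.$$
These points have spacing $n/Q_t$ and the interval has length $m_t$. The count thus lies between $\lfloor n_t/n\rfloor$ and $\lceil n_t/n\rceil$, which gives both bounds. ∎

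We will split the state after a stage $t$ as $p=a+G+B$, where
$$a=\delta_0+\sum_{t'\le t}\varepsilon_{t'}(G_{t'}+B_{t'}),\qquad G=\sum_{t'>t}\varepsilon_{t'}G_{t'},\qquad B=\sum_{t'>t}\varepsilon_{t'}B_{t'}.$$
Write $\varepsilon=\varepsilon_{t+1}$. The weight of $G$ at $k$ is at most $2\varepsilon(1+k)^{-b}$. Also $a=a'+\varepsilon_tB_t$, where $a'$ is supported in $[0,m_t)$.

The feature weights split accordingly as $\nu=\nu^a+\nu^G+\nu^B$, with
$$\nu^a=a\star a,\qquad\nu^G=G\star(a+G)+a\star G,\qquad\nu^B=B\star p+(a+G)\star B.$$
In particular, $\nu^G\le G\star p+p\star G$. Since $p_0\ge1$, we also have $\nu^B\ge B$.

### D.2 Variance at every sample size

We show that
$$F_n(\nu)\le Cn^\beta\qquad\text{for all odd }n>n_1.\tag{7}$$
Split the state after the stage $t$ with $n_t<n\le n_{t+1}$.

By Lemma 8, $\nu^B$ is $K_{t+1}$-spread and gives every class weight at least $\varepsilon/(2n)$. Lemma 5(iii) and the subadditivity of $\min\{1,\cdot\}$ yield
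$$F_n(\nu^B+\nu^G)\le1+2\sum_{x\ge0}\sum_{k\ge0}\min\{1,\ 4np_x(1+k)^{-b}\}.$$
For $y>0$ we have
$$\sum_{k\ge0}\min\{1,y(1+k)^{-b}\}\le\int_0^\infty\min\{1,yu^{-b}\}\,du\le2y^\beta.$$
By Eq. (6), it follows that $F_n(\nu^B+\nu^G)\le1+32n^\beta$.

It remains to bound $F_n(\nu^a)$. Suppose first that $n>N_t$. The support of $a$ has at most $m_t+K_tn_t\le2n_t^3$ points, so
$$F_n(\nu^a)\le4n_t^6\le4(\log_2n)^6.$$
Now suppose that $n\le N_t$. The support of $a'\star a'$ has fewer than $2m_t$ points. The rest of $\nu^a$ is $K_t$-spread and meets at most $(m_t+n_t)^2\le4K_t$ classes. Hence
$$F_n(\nu^a)\le2m_t+4\le2n^\beta+4.$$
In both cases, Lemma 5(i) gives Eq. (7).

### D.3 Bias outside the exceptional set

Put $m=m(n)=\lfloor(n/24)^\beta\rfloor$. For a given stage $t$, write
$$z_j=\frac{j\eta_t}{2Q_t},\qquad1\le j\le2K_tQ_t.$$
Let $E_t$ be the set of odd $n$ such that $m(n)\ge m_t$ and
$$0<|z_j-qn|\le2m(n)\qquad\text{for some }j\text{ and some integer }q\ge1.\tag{8}$$
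Set $E=\bigcup_tE_t$. We show that every odd $n\notin E$ with $m(n)\ge m_1$ satisfies
$$1-\pi_n(k)\le\frac{C(1+|k|)^b}{n}\qquad\text{for all }|k|\le m.\tag{9}$$

This time, split the state after the stage $t$ with $m_t\le m<m_{t+1}$. Since $\nu_k\ge p_{|k|}$,
$$\nu_k\ge\varepsilon(1+|k|)^{-b}\ \text{ for }|k|\le m,\qquad\nu_k\ge\varepsilon_t(1+|k|)^{-b}\ \text{ for }|k|<m_t.\tag{10}$$
The left side of Eq. (9) is at most the total weight of the aliases of $k$, divided by $\nu_k$. We bound this weight for each of the three parts of $\nu$.

**The part $\nu^B$.** We have $n<24m_{t+1}^b\le24n_{t+1}\le N_{t+1}$, where the last step uses $n_{t+1}\ge16$. Lemma 8 then gives $B[r]\le50\varepsilon/n$ for every $r$. Hence $\nu^B[k]\le200\varepsilon/n$.

**The part $\nu^G$.** An alias of $k$ has absolute value greater than $n/2$, so one of the two levels that produce it lies above $n/2$. The total weight of $G$ is at most $4\varepsilon$, and its weight above $n/2$ is at most $C\varepsilon n^{1-b}\le C\varepsilon/n$. Together with Eq. (6), this bounds the weight of the aliases by $C\varepsilon/n$.

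**The part $\nu^a$.** Suppose that two points $x,x'$ in the support of $a$ satisfy $x-x'=k+qn$ with $q\ne0$. After exchanging them and replacing $k$ by $-k$ if necessary, we may assume that $q\ge1$. Then $x>n/2\ge m_t$, so $x=\lfloor z_j\rfloor+i$ with $j$ odd and $0\le i<m_t$.

If $x'<m_t$, then $|z_j-qn|<m+m_t\le2m$. The number $z_j$ is not an integer, because $j\eta_t$ is odd. Thus Eq. (8) would hold, contrary to $n\notin E_t$.

Therefore $x'\ge m_t$, and $x'=\lfloor z_{j'}\rfloor+i'$ also belongs to the comb. Now $|z_j-z_{j'}-qn|<2m<n$, which implies $j>j'$. Since $z_j-z_{j'}=z_{j-j'}$ and Eq. (8) fails, we must have $z_j-z_{j'}=qn$. It follows that $k=i-i'$.

We have shown that $\nu^a$ gives weight to aliases of $k$ only if $|k|<m_t$ and $d_t>n/2$, and only through pairs of points of $B_t$ that are at least $m_t$. This weight is at most $\varepsilon_t^2\le2\varepsilon_t/n$.

Dividing the three bounds by the corresponding bounds in Eq. (10) proves Eq. (9).

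### D.4 Choosing the periods and counting exceptions

The set $E_t$ does not depend on later stages, so $u_t$ can be chosen within the recursion of Sec. D.1.

If $m(n)\ge m_t$, then $Q_tm(n)\le2m(n)^b\le n/12$. Multiplying Eq. (8) by $2Q_t$ shows that every $n\in E_t$ satisfies, for some $j$ and some integer $r$,
$$j\eta_t\equiv r\pmod n,\qquad0<|r|\le4Q_tm(n)\le n/3.\tag{11}$$
In particular, $n$ does not divide $\eta_t$. Every element of $E_t$ is therefore larger than $N_t$.

**Sample sizes up to $\Lambda_t$.** Fix an odd $n\le\Lambda_t$ with $m(n)\ge m_t$. If $u$ is uniform modulo $n$, then $j\Lambda_tu$ is uniform on a subgroup of $\mathbb Z/n\mathbb Z$. In any such subgroup, the proportion of nonzero residues with a representative in $[-X,X]$ is at most $2X/n$.

Draw $u_t$ uniformly from the $\Lambda_t$ odd integers in $[1,2\Lambda_t)$. Each residue modulo $n$ then has probability at most $2/n$. A union bound over $j$ in Eq. (11) gives
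$$\Pr(n\in E_t)\le2K_tQ_t\cdot2\cdot\frac{8Q_tm(n)}{n}\le32\,n_t^4\,n^{\beta-1}.$$
The series $\sum_{n\ge2}1/(n\log^2n)$ converges, so we can fix a value of $u_t$ for which
$$\sum_{n\in E_t,\ n\le\Lambda_t}\frac1{n^\beta\log^2n}\le Cn_t^4.$$
For every $N\ge2$, at most $Cn_t^4N^\beta\log^2N$ elements of $E_t$ then lie in $[1,\min\{N,\Lambda_t\}]$.

**Sample sizes above $\Lambda_t$.** Let $n\in E_t$ with $\Lambda_t<n\le N$. By Eq. (8), $n$ divides a positive integer within distance $2N^\beta$ of some $z_j$. There are at most $2K_tQ_t(4N^\beta+1)\le10\,n_t^3N^\beta$ such integers.

Each of them is at most $4N^3$, because $z_j\le2K_t\Lambda_t^2$ and $K_t\le N_t<N$. The divisor bound [15] states that a positive integer up to $Y$ has at most $Y^{o(1)}$ divisors. This range therefore contains at most $n_t^3N^{\beta+o(1)}$ elements of $E_t$, uniformly in $t$.

**Summing over stages.** A stage contributes to $E\cap[1,N]$ only if $N_t<N$, that is, $n_t<\log_2N$. There are at most $\log_2N$ such stages. Hence
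$$|E\cap[1,N]|\le N^{\beta+o(1)}.$$

### D.5 The generalization error

Let $n\notin E$ be odd and large. Insert Eqs. (7) and (9) into Eq. (1) and Lemma 6. Using $b>s$ and $m\asymp n^\beta$, we obtain
$$L_n(W_s)\le C\Big(\sigma^2n^{\beta-1}+\frac{(1+m)^{2b-2s}}{n^2}+m^{-2s}\Big)\le C'\big(\sigma^2n^{\beta-1}+n^{-2s\beta}\big),$$
with constants depending only on $s$ and $\alpha$. Here $2s\beta=\alpha$, and $1-\beta\ge\alpha$ because $\beta\le1/(2s+1)$. This is the bound in Theorem 4.

The finitely many remaining sample sizes are covered by enlarging the constant, since always $\mathrm{VAR}\le\sigma^2$ and $\mathrm{BIAS}^2\le4(\sum_k|\hat g_k|)^2\le C_s$. ∎
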